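# THE SETS OF LIMITS OF PROXIMAL TRAJECTORIES FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal subproblems of a pseudomonotone equilibrium problem may have several solutions, so one starting point and one sequence of parameters can generate many exact trajectories. We determine which sets occur as the set of their weak limits, for solvable problems with the usual convexity and weak semicontinuity properties and bounded parameters. In $\mathbb R^n$, $n\ge2$, they are exactly the nonempty compact sets lying on the boundary of their convex hull. In Hilbert spaces they are, up to isometry, exactly the nonempty bounded analytic subsets of $\ell^2$; in particular they need not be Borel. For any constant parameter, each of these sets is realized by a variational inequality with a continuous operator and a suitable starting point. The solution nearest to that starting point need not be one of the limits.

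**Keywords**: Pseudomonotone equilibrium problem, proximal trajectory, limit set, bilevel optimization, analytic set.
**Mathematics Subject Classifications**: 49J40, 90C33, 47J25, 54H05.

# 1 INTRODUCTION

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Weak convergence is written $\rightharpoonup$, the projection onto a closed convex set $D$ is written $P_D$, and $\partial D$ is the boundary of $D$ in the whole space. Given a nonempty closed convex set $C\subseteq\mathcal H$ and a bifunction $f:\mathcal H\times\mathcal H\to\mathbb R\cup\{+\infty\}$ with $f(x,x)=0$ on $C$, consider the equilibrium problem

$$\text{Find } x\in C:\ f(x,y)\ge0\quad\forall y\in C, \tag{EP}$$

and denote its solution set by $S$.

The proximal point method (PPM), developed for monotone operators by Martinet and Rockafellar [14], was carried over to (EP) by Moudafi [13]. From $x^0\in C$ and parameters $0<c_k\le\bar c<\infty$ it produces points $x^k\in C$ such that

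$$f(x^k,y)+c_k\langle x^k-x^{k-1},y-x^k\rangle\ge0\quad\forall y\in C. \tag{1}$$

Any such sequence will be called a *trajectory*. If $f$ is monotone, there is only one. The method has also been studied for pseudomonotone problems [4, 9, 11, 15], where (1) may have several solutions.

Dinh, Hung and Muu [4, Theorem 2.1] proved that each trajectory still converges weakly to a solution, even when suitably summable errors are allowed. Their abstract and discussion say more, namely that all trajectories have one common limit, and they link that limit with the solution $P_S(x^0)$ of the bilevel problem

$$\min\{\|x-x^0\|^2:\ x\in S\}. \tag{BO}$$

The corresponding statement for Tikhonov regularization is a theorem of Hung and Muu [8]. For PPM, however, the proof in [4] treats one trajectory at a time. This leads us to the *limit set*

$$\Omega:=\{\text{weak limits of all trajectories with the given }x^0\text{ and }\{c_k\}\}$$

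and to the question: *which sets can $\Omega$ be?*

Our aim is to answer this question for solvable pseudomonotone problems under the assumptions of [4], recalled in Section 2. The answer has two parts.

- In $\mathbb R^n$, if $x^0\notin S$, then $\Omega$ is a nonempty compact subset of $\partial S$. For $n\ge2$ and compact $S$ there is no other restriction. The convex set $S$, the solution of (BO) on $\partial S$ and the compact set $\Omega\subseteq\partial S$ can all be prescribed (Theorem 4.1).
- In a Hilbert space, $\Omega$ is nonempty, bounded and analytic. Every such subset of a closed subspace of infinite codimension in $\ell^2$ occurs (Theorem 5.1).

In both constructions $c_k$ is any given constant, $x^0$ is chosen along with $f$, and $f(x,y)=\langle F(x),y-x\rangle$ with $F$ continuous. Thus the common-limit assertion fails from dimension two on. The convergence theorems in [4] for the two hybrid algorithms are not affected.

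The closest earlier constructions known to us concern convex minimization and feasibility, where each step is uniquely determined. Güler [5] showed that PPM may converge only weakly. Hundal [7] proved the same for alternating projections, and we use his idea of turning a vector through many small projections. Bolte and Pauwels [2] obtained pathological gradient and Tikhonov curves by interpolating nested convex sets. Our interpolation adapts the revealed preference constructions of Afriat [1] and of Chiappori and Rochet [3]. The additional difficulty here is that *all* solutions of every subproblem must be controlled, since one unwanted solution can create an unwanted limit. We know of no earlier description of the sets $\Omega$.

Section 2 gives the necessary conditions. In Section 3 we construct an operator with a prescribed tree of trajectories. Sections 4 and 5 supply the trees in finite and infinite dimension.

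# 2 NECESSARY CONDITIONS ON THE LIMIT SET

**Definition 2.1.** a) The bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$.

b) A subset of a metric space is *analytic* if it is a continuous image of a complete separable metric space.

We use the following assumptions:

$(A_1)$ $f(\cdot,y)$ is weakly upper semicontinuous for each $y\in C$;

$(A_2)$ $f(x,\cdot)$ is convex, lower semicontinuous, and subdifferentiable on its domain for each $x\in C$.

Weak semicontinuity is understood along sequences. On bounded closed convex sets this agrees with the topological notion, by the Eberlein–Šmulian theorem. We call (EP) *admissible* if $f$ is pseudomonotone on $C$, $(A_1)$ and $(A_2)$ hold, and $S\neq\emptyset$.

**Proposition 2.1.** ([4, Proposition 2.1, Lemmas 2.1 and 2.2, Theorem 2.1]) *For an admissible problem, $S$ is closed and convex, every subproblem (1) has a solution, and every trajectory converges weakly to a point of $S$. Moreover,*

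$$\langle x^{k-1}-x^k,s-x^k\rangle\le0,\qquad \|x^k-s\|\le\|x^{k-1}-s\|\qquad\forall s\in S. \tag{2}$$

In particular, $\Omega=\{x^0\}$ when $x^0\in S$.

**Theorem 2.1.** *Suppose that (EP) is admissible. Then*

a) *$\Omega$ is a nonempty bounded analytic subset of $S$.*

b) *If every trajectory from $x^0$ converges strongly, as happens in finite dimension, then $\Omega$ is compact. If in addition $x^0\notin S$, then $\Omega\subseteq\partial S$.*

*Proof.* a) Give the set $\mathcal T$ of trajectories the metrizable topology of coordinatewise strong convergence. We first show that $\mathcal T$ is compact.

Take trajectories $(x_j^k)_k$, $j=1,2,\dots$, and suppose that $x_j^{k-1}$ converges strongly as $j\to\infty$. By (2), a subsequence satisfies $x_j^k\rightharpoonup x\in C$. Putting $y=x$ in (1) gives

$$c_k\|x_j^k-x\|^2\le f(x_j^k,x)+c_k\langle x_j^{k-1}-x,x_j^k-x\rangle .$$

By $(A_1)$, the upper limit of the right side is at most $0$. Hence $x_j^k\to x$, and $(A_1)$ allows us to pass to the limit in (1). Induction on $k$ and a diagonal argument prove compactness.

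It follows that all iterates, and hence all limits, lie in a separable closed subspace $\mathcal H_0$. Let $\Lambda:\mathcal T\to\mathcal H_0$ assign to each trajectory its weak limit. Each function $\langle\Lambda(\cdot),h\rangle$ is a pointwise limit of continuous functions, so $\Lambda$ is Borel. Therefore $\Omega=\Lambda(\mathcal T)$ is analytic [10, Section 14]. It is nonempty and bounded by Proposition 2.1.

b) Let $(x_j^k)_k\to(x^k)_k$ in $\mathcal T$, with limits $p_j$ and $p$. By (2), $\|p_j-p\|\le\|x_j^k-p\|$ for every $k$. Letting $j\to\infty$ and then $k\to\infty$ gives $p_j\to p$. Thus $\Lambda$ is continuous and $\Omega$ is compact.

If some limit lies in $\operatorname{int}S$, so does some $x^k$. The first inequality in (2) then forces $x^{k-1}=x^k$, and by induction $x^0\in S$. □

# 3 PSEUDOMONOTONE EPS WITH PRESCRIBED TRAJECTORIES

In this section $\mathcal H$ is separable and $D\subset\mathcal H$ is nonempty, closed and convex.

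By a *tree* we mean a bounded set $Z\subset\mathcal H$ of *nodes*, partitioned into nonempty finite *layers* $Z_0=\{x^0\},Z_1,Z_2,\dots$. Each node $z\ne x^0$ has one *parent* $z^-$ in an earlier layer, and each node has at least one child. We write

$$\ell(z):=m\ \text{ for } z\in Z_m,\qquad u_z:=z^--z,\qquad \beta(p):=\min\{\ell(z):z^-=p\}.$$

A child $z$ of $p$ is a *first child* if $\ell(z)=\beta(p)$, and a *late child* otherwise. A *branch* is an infinite sequence starting at $x^0$ in which each node is followed by one of its children.

**Definition 3.1.** A tree is *adapted to $D$* if the following conditions hold.

$(T_1)$ For each node $z\ne x^0$ there is $\eta_z>0$ such that $\langle u_z,z-x\rangle\ge\eta_z$ whenever $x\in D$, or $x\ne z$ is a node with $\ell(x)\ge\ell(z)$.

$(T_2)$ If $\ell(p)<\ell(p')$, then $\beta(p)\le\beta(p')$.

$(T_3)$ If $z$ is a late child, the open segment $(z,z^-)$ contains no node $p$ with $\ell(p)>\ell(z^-)$ and $\beta(p)\le\ell(z)$.

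$(T_4)$ If $\ell(z_j)\to\infty$, then all weak cluster points of $\{z_j\}$ lie in $D$, and $u_{z_j}\rightharpoonup0$. Moreover, $u_{z_j}\to0$ if all $z_j$ are first children or if $\{z_j\}$ converges strongly.

We shall need Michael's insertion theorem.

**Lemma 3.1.** ([12]) *Let $L\le U$ be real functions on a metric space, with $L$ upper and $U$ lower semicontinuous. Then there is a continuous function $\mu$ with $L\le\mu\le U$ everywhere and $L<\mu<U$ wherever $L<U$.*

**Theorem 3.1.** *Let $Z$ be a tree adapted to $D$ and let $c>0$. There is a continuous operator $F:\mathcal H\to\mathcal H$ such that the problem with $C=\mathcal H$ and $f(x,y)=\langle F(x),y-x\rangle$ is admissible, $S=D$, and the trajectories from $x^0$ with $c_k\equiv c$ are exactly the branches of $Z$.*

*Proof.* Since $F$ can be multiplied by $c$, we take $c=1$. Then (1) reads $x^k+F(x^k)=x^{k-1}$.

*Step 1: A nested family of convex sets.* By separability, $D=\bigcap_i\{G_i\le0\}$ for countably many continuous affine functions $G_i$ that are negative on $D$. By $(T_4)$, each $G_i$ is positive at only finitely many nodes.

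Choose a dense sequence $\{e_j\}$ in the unit sphere that contains the directions of all nonzero vectors among the nodes, the $u_z$ and the $\nabla G_i$. Put

$$|x|_*:=\sum_{j\ge1}2^{-j}|\langle e_j,x\rangle| .$$

This is a norm, and a bounded sequence converges in it exactly when it converges weakly. The prefix $*$ will refer to this norm.

For $z\in Z_m$, $m\ge1$, let

$$A_z(x):=v_m\big(1+\eta_z^{-1}\langle u_z,x-z\rangle\big).$$

Then $A_z(z)=v_m$. By $(T_1)$, $A_z\le0$ on $D$ and at all other nodes of layers $m,m+1,\dots$.

Choose $v_1>v_2>\dots\to0$ successively, so small that for $z\in Z_m$

$$|A_z(x)|\le\frac{1+|x|_*}{m}\quad\forall x,\qquad A_z(p)<\frac{v_{\ell(p)}}2\quad\text{if }1\le\ell(p)<m .$$

Next multiply each $G_i$ by a positive number so small that $|G_i(x)|\le(1+|x|_*)/i$ for all $x$, and $G_i(p)<v_{\ell(p)}/2$ for all nodes $p\neq x^0$.

Let $\mathcal A$ consist of all $A_z$ and all $G_i$. Following a standard smoothing device from renorming theory (see [6]), set

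$$\Phi_t(x):=\sum_{A\in\mathcal A}\Big(\max\Big\{\frac{2A(x)}t-1,\ 0\Big\}\Big)^2,\qquad t>0 .$$

When $|x|_*$ is bounded and $t$ is bounded away from zero, only finitely many terms occur. So $\Phi_t$ is convex and differentiable, and $\Phi_t(x)$ and $\nabla\Phi_t(x)$ depend continuously on $(t,x)$, with the $*$-topology for $x$ and the original norm for the gradient.

On $D$ we have $\Phi_t=0$, and we put $\varphi=0$. For $x\notin D$, the function $t\mapsto\Phi_t(x)$ decreases strictly from $+\infty$ until it vanishes. Let $\varphi(x)$ be the unique $t$ with $\Phi_t(x)=1$, and let $\nu(x)$ be the unit vector in the direction of $\nabla\Phi_t(x)$. This gradient is nonzero because $x$ does not minimize $\Phi_t$.

Since $\{\varphi<t\}=\{\Phi_t<1\}$ and $\{\varphi>t\}=\{\Phi_t>1\}$, the function $\varphi$ is $*$-continuous and its sublevel sets are convex. Hence $\nu$ is $*$-to-norm continuous on $\mathcal H\setminus D$. By convexity of $\Phi_t$, for $x\notin D$,

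$$\varphi(y)\le\varphi(x)\Rightarrow\langle\nu(x),y-x\rangle\le0,\qquad \varphi(y)<\varphi(x)\Rightarrow\langle\nu(x),y-x\rangle<0. \tag{3}$$

At a node $z\in Z_m$, $m\geq1$, every member of $\mathcal A$ other than $A_z$ is less than $v_m/2$. Therefore $\varphi(z)=v_m$, and $\nu=u_z/\|u_z\|$ on a $*$-neighbourhood of $z$. Also $\varphi(x^0)>v_1$, because $A_z(x^0)>v_1$ for $z\in Z_1$.

*Step 2: Candidates for a proximal step.* For a node $p$, put

$$\Gamma_p:=\{x\notin D:\ p=x+\lambda\nu(x)\text{ for some }\lambda>0\}.$$

This set contains the children of $p$. By (3), each $x\in\Gamma_p$ satisfies $\varphi(x)<\varphi(p)$ and is the projection of $p$ onto $\{\varphi\le\varphi(x)\}$. Thus $\Gamma_p$ has at most one point on each level of $\varphi$. Along $\Gamma_p$, the distance $\|x-p\|$ grows as $\varphi(x)$ decreases, and is at most $\operatorname{dist}(p,D)$.

If points $x_j=p-\lambda_j\nu(x_j)$ of $\Gamma_p$ $*$-converge to $x\notin D$, every cluster value $\lambda$ of $\{\lambda_j\}$ satisfies $x=p-\lambda\nu(x)$. So $\Gamma_p\cup\{p\}$ is $*$-closed in $\mathcal H\setminus D$, and $\|x-p\|$ is $*$-continuous on it. As $v_m\to0$, these sets form a locally finite family in $\mathcal H\setminus D$.

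Define the relatively $*$-closed sets

$$\Gamma_p^-:=\{p\}\cup\{x\in\Gamma_p:\varphi(x)\ge v_{\beta(p)}\}\cup\{\text{children of }p\},$$

$$\Gamma_p^+:=\{x\in\Gamma_p:\varphi(x)\le v_{\beta(p)}\}.$$

They cover $\Gamma_p$, and their intersection is the set of children of $p$. We claim that

$$x\in\Gamma_p^-\cap\Gamma_{p'}^+,\quad p\ne p'\quad\Longrightarrow\quad\|x-p\|<\|x-p'\|. \tag{4}$$

Otherwise, since $p$ and $p'$ lie on the same ray from $x$, we have $p'\in(x,p)$. Convexity of $\Phi_{\varphi(p)}$ gives $\varphi(p')<\varphi(p)$. Hence $\ell(p)<\ell(p')$, and $(T_2)$ yields

$$\varphi(x)\le v_{\beta(p')}\le v_{\beta(p)}.$$

If $\varphi(x)=v_{\beta(p)}$, then $x$ is a first child of both $p$ and $p'$, which is impossible. If $\varphi(x)<v_{\beta(p)}$, then $x$ is a late child of $p$ and $\beta(p')\le\ell(x)$, contrary to $(T_3)$. This proves (4).

*Step 3: The length of $F$.* By $(T_4)$, there is a continuous function $\varepsilon$ on $[0,\infty)$ with $\varepsilon(0)=0$ and

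$$\varepsilon(t)>\sup\{\|u_z\|:\ z\text{ is a first child},\ \varphi(z)\le t\}\qquad(t>0).$$

The nodes form a $*$-discrete set. So we can give the late children $z$ pairwise disjoint $*$-open neighbourhoods $V_z$ on which

$$\nu(x)=\nu(z),\qquad\varphi(x)>\varphi(z)/2,\qquad |x-z|_*+|\langle z,x-z\rangle|<1/\ell(z). \tag{5}$$

On $\mathcal H\setminus D$, put $M(x):=\varepsilon(\varphi(x))+\|u_z\|$ if $x\in V_z$, and $M(x):=\varepsilon(\varphi(x))$ if $x$ lies in no $V_z$. Define

$$L(x):=\max\big(\{0\}\cup\{\|x-p\|:x\in\Gamma_p^-\}\big),$$

$$U(x):=\min\big(\{M(x)\}\cup\{\|x-p\|:x\in\Gamma_p^+\}\big).$$

By Step 2, $L$ is upper and $U$ is lower $*$-semicontinuous. Moreover $U>0$, and $L<M$ by the monotonicity of $\|x-p\|$ along $\Gamma_p$. It follows from (4) that $L\le U$, with equality exactly at the nodes $z\ne x^0$, where both functions equal $\|u_z\|$.

Lemma 3.1 now gives a positive $*$-continuous function $\mu$. Set

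$$F:=\mu\nu\ \text{ on }\mathcal H\setminus D,\qquad F:=0\ \text{ on }D .$$

Each child $z$ of a node $p$ satisfies $z+F(z)=p$. Conversely, let $x+F(x)=p$. Since $p\notin D$, we have $x\in\Gamma_p$ and $\mu(x)=\|x-p\|$. According as $x\in\Gamma_p^-$ or $x\in\Gamma_p^+$, this gives $\mu(x)\le L(x)$ or $\mu(x)\ge U(x)$. In either case $L(x)=U(x)$. Hence $x$ is a node and $p=x+u_x=x^-$. The trajectories are therefore exactly the branches.

*Step 4: Admissibility and continuity.* Clearly $S=F^{-1}(0)=D$, and $(A_2)$ holds. If $\langle F(x),y-x\rangle\ge0$, then $\varphi(y)\ge\varphi(x)$, by (3) or because $x\in D$. Hence $\langle F(y),x-y\rangle\le0$, so $f$ is pseudomonotone.

At points outside $D$, continuity and $(A_1)$ follow from the $*$-to-norm continuity of $F$. Now let $x_j\rightharpoonup x\in D$, so that $\varphi(x_j)\to0$. Along the indices for which $x_j$ lies in no $V_z$, we have $\|F(x_j)\|\le\varepsilon(\varphi(x_j))\to0$.

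Along the remaining indices, $x_j\in V_{z_j}$ with $\ell(z_j)\to\infty$. By (5) and $\mu\le M$,

$$\|F(x_j)-\lambda_ju_{z_j}\|\to0\quad\text{for some }\lambda_j\in[0,1].$$

Thus $F(x_j)\rightharpoonup0$ by $(T_4)$. Using (3), we obtain

$$f(x_j,y)\le\langle F(x_j),y-x\rangle\to0=f(x,y),$$

which proves $(A_1)$.

Finally, if $x_j\to x$ strongly, then (5) gives $z_j\rightharpoonup x$ and $\|z_j\|^2=\langle z_j,x_j\rangle+o(1)\to\|x\|^2$. So $z_j\to x$, and $(T_4)$ yields $F(x_j)\to0$. □

# 4 LIMIT SETS IN EUCLIDEAN SPACES

We approach $D$ through a sequence of strongly convex bodies, adding at the $k$th body the new branches needed for accuracy $2^{-k}$. There is room for them because our lower bounds on the gaps and curvatures of the bodies decay only polynomially in $k$.

**Theorem 4.1.** *Let $n\ge2$ and $c>0$. Let $D\subset\mathbb R^n$ be compact and convex, let $b\in\partial D$, and let $K\subseteq\partial D$ be nonempty and compact. Then there are a continuous operator $F:\mathbb R^n\to\mathbb R^n$ and a point $x^0\notin D$ such that the problem with $C=\mathbb R^n$ and $f(x,y)=\langle F(x),y-x\rangle$ is admissible and, for $c_k\equiv c$,*

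$$S=D,\qquad P_S(x^0)=b,\qquad\Omega=K .$$

*Proof.* After scaling, $D$ lies in the closed unit ball $\mathbb B$.

*Step 1: The bodies.* Let $d:=\operatorname{dist}(\cdot,D)$ and

$$g_k(x):=k^2d(x)^2+\|x\|^2,\qquad B_k:=\{g_k\le4\},\qquad T_k:=\frac1{8k^2}.$$

The $B_k$ are convex bodies in $2\mathbb B$ with $C^1$ boundaries. They decrease to $D$, and $d\le2/k$ on $B_k$.

Let $k\ge5$. On $\partial B_{k-1}$ we have $\|x\|\le3/2$, hence $d>1/(k-1)$ and $g_k-4=(2k-1)d^2\ge2/k$. On $B_{k-1}$ we have $\|\nabla g_k\|\le8k$. Therefore

$$\operatorname{dist}(\partial B_{k-1},B_k)\ge2T_k. \tag{6}$$

For $q\in\partial B_k$, let $\omega(q)$ be the unit outer normal, and write $q[t]:=q+t\omega(q)$. Strong convexity of $g_k$ gives $\langle\omega(q),q-x\rangle\ge\|q-x\|^2/(8k)$ for $x\in B_k$. So, for $q,q'\in\partial B_k$ and $0\le t\le1$, the Cauchy–Schwarz inequality yields

$$\langle\omega(q),q[t]-q'[t]\rangle\ge\frac{\|q-q'\|^2}{8k}+\frac t2\|\omega(q)-\omega(q')\|^2\ge\frac{\|q[t]-q'[t]\|^2}{10k}. \tag{7}$$

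We also have

$$\langle\omega(q),q[t]-x\rangle\ge t-t'\qquad\forall x\in B_k+t'\mathbb B. \tag{8}$$

Put $\alpha_k:=2^{2-k}/T_k=32k^22^{-k}$ and $\chi_k:=(1+640k^3)^n$. Fix $N\ge5$ so large that

$$\frac{T_k}{2(\chi_k+1)}>4\alpha_k\qquad\forall k>N. \tag{9}$$

*Step 2: Threads.* A *thread* is a sequence $q=(q_k)_{k\ge N}$ with $q_k\in\partial B_k$ and $q_{k+1}=P_{B_{k+1}}(q_k)$. Each outer normal ray of $B_{k+1}$ meets $\partial B_k$ once. Hence every point of $\partial B_k$ lies on exactly one thread.

Projections are nonexpansive, so $\|q_k-q_k'\|$ is nonincreasing for any two threads, as is $\|q_k-s\|$ for $s\in D$. In particular, $\|q_j-q_k\|\le2d(q_k)\le4/k$ for $j\ge k$. Thus each thread has a limit $q_\infty$, with $\|q_\infty-q_k\|\le4/k$.

The set of these limits is a continuous image of $\partial B_N$, so it is compact. It contains $\partial D$, because $\operatorname{dist}(x,\partial B_k)\to0$ for $x\in\partial D$.

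Let $X$ be the set of threads with limit in $K$. By adding threads one at a time, choose finite sets $X_N\subseteq X_{N+1}\subseteq\dots\subseteq X$ such that:

- each $q\in X$ satisfies $\|q_k-q'_k\|\le2^{-k}$ for some $q'\in X_k$;
- for $k>N$, the points $q_k$ with $q\in X_k\setminus X_{k-1}$ are more than $2^{-k}$ apart.

To each $q\in X_k\setminus X_{k-1}$ assign $q^*\in X_{k-1}$ with $\|q_{k-1}-q^*_{k-1}\|\le2^{1-k}$. Projecting onto $B_k+T_k\mathbb B$ and using (6), we get

$$\|q_k[T_k]-q_k^*[T_k]\|\le2^{1-k}. \tag{10}$$

By a volume comparison, a ball of radius $10k\alpha_k=320k^32^{-k}$ contains at most $\chi_k$ of the new points $q_k$. A greedy colouring therefore splits $X_k\setminus X_{k-1}$ into $\chi_k$ classes, within each of which these points are more than $10k\alpha_k$ apart.

*Step 3: The tree.* Write $X_N=\{q^1,\dots,q^M\}$, and let $e$ be a unit outer normal to $D$ at $b$. Since $n\ge2$, there are unit vectors

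$$w_{i0}=e,\quad w_{i1},\quad w_{i2},\quad w_{i3}=\omega(q^i_N)\qquad\text{with }\langle w_{i,j-1},w_{ij}\rangle\ge\tfrac12 .$$

For a large number $R$, put

$$x^0:=b+R^{3M+1}e,\qquad z_{ij}:=q_N^i+R^{3M+1-(j-1)M-i}\,w_{ij}\quad(1\le i\le M,\ 1\le j\le3).$$

Then $x^0\notin D$ and $P_D(x^0)=b$. The node $z_{ij}$ alone forms layer $(j-1)M+i$. Its parent is $z_{i,j-1}$, where $z_{i0}:=x^0$. Layer $3M+1$ consists of the points $q_N^i$, with parents $z_{i3}$.

For each $k>N$, append the following layers, in this order:

(i) the points $q_k[T_k]$, $q\in X_{k-1}$, with parents $q_{k-1}$;

(ii) the points $q_k[T_k/2]$, $q\in X_{k-1}$, with parents $q_k[T_k]$;

(iii) for $j=1,\dots,\chi_k$, the points $q_k[t_j]$ with $q$ in the $j$th class, with parents $q_k^*[T_k]$, where $t_j:=\frac{T_k}2\big(1-\frac j{\chi_k+1}\big)$; each nonempty class forms one layer;

(iv) the points $q_k$, $q\in X_k$, the parent of $q_k$ being the node of the same thread in (ii) or (iii).

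*Step 4: The tree is adapted to $D$.* We begin with $(T_1)$. For $z=z_{ij}$, as $R\to\infty$, we have $u_z/\|u_z\|\to w_{i,j-1}$. Also $(z-x)/\|z\|\to w_{ij}$, uniformly over later nodes $x$ and over $x\in D$. So $(T_1)$ holds at these nodes if $R$ is large.

At the nodes $q_N^i$ and the nodes in (i), (ii) and (iv), the vector $u_z$ is a positive multiple of $\omega(q_k)$. Inequality (7) deals with the finitely many other nodes of the same layer. For (i) and (ii), inequality (8) deals with $D$ and the later nodes. For the nodes $q_k$, the set $D$ and all later nodes lie in $B_{k+1}+T_{k+1}\mathbb B$, which by (6) is a compact subset of $\operatorname{int}B_k$.

At a node $z=q_k[t_j]$ in (iii), inequality (10) gives

$$u_z=(T_k-t_j)(\omega(q_k)+\xi),\qquad\|\xi\|\le\alpha_k .$$

Another node $x=q_k'[t_j]$ of this layer satisfies $\|z-x\|\ge\|q_k-q_k'\|>10k\alpha_k$. So $\langle\omega(q_k)+\xi,z-x\rangle>0$ by (7). If $x$ is a later node or a point of $D$, then $\|z-x\|\le4$, and (8) and (9) give

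$$\langle\omega(q_k)+\xi,z-x\rangle\ge\frac{T_k}{2(\chi_k+1)}-4\alpha_k>0.$$

This proves $(T_1)$. These strict inequalities also show that the listed nodes are distinct.

Condition $(T_2)$ follows directly from the order of the layers. The only late children are the $z_{i1}$ with $i\ge2$ and the nodes in (iii). For such a child $z$, every node $p$ with $\ell(p)>\ell(z^-)$ has $\beta(p)>\ell(z)$, which gives $(T_3)$. Finally, $d(z)\to0$ and $u_z\to0$ as $\ell(z)\to\infty$, which gives $(T_4)$.

*Step 5: The limits.* Take $F$ from Theorem 3.1. For each $k\ge N$, every branch passes through a point $q_k$ with $q\in X_k$, and this point is within $4/k$ of $K$. Hence $\Omega\subseteq K$.

Conversely, each thread in $\bigcup_kX_k$ is eventually followed by a branch, and the limits of these threads are dense in $K$. Since $\Omega$ is closed by Theorem 2.1, we conclude that $\Omega=K$. □

**Corollary 4.1.** *For $n\ge2$, a set $K\subset\mathbb R^n$ is the limit set of some admissible problem in $\mathbb R^n$, from some starting point, if and only if $K$ is nonempty, compact and contained in $\partial(\operatorname{conv}K)$.*

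*Proof.* Necessity follows from Theorem 2.1 and $\operatorname{conv}\Omega\subseteq S$. For sufficiency, apply Theorem 4.1 with $D=\operatorname{conv}K$. □

**Remark 4.1.** (i) If $S$ is the unit disc, the trajectories from one point can converge to every point of the unit circle. For another operator with the same $S$, they all converge to the solution *farthest* from $x^0$.

(ii) The restriction $n\ge2$ is necessary. On the line, (2) places $x^k$ between $x^{k-1}$ and every solution, so $\Omega=\{P_S(x^0)\}$.

# 5 LIMIT SETS IN HILBERT SPACES

By Theorem 2.1, a noncompact limit set requires a trajectory that converges only weakly. In the next proof, such trajectories keep a component orthogonal to $S$ that is repeatedly turned into new directions. A branch that splits off, however late, can use part of this component to move parallel to $S$.

**Theorem 5.1.** *Let $\mathcal H$ be separable, let $V\subset\mathcal H$ be a closed subspace of infinite codimension, and let $c>0$. Let $D\subset V$ be bounded, closed and convex, let $b\in D$, and let $K\subseteq D$ be nonempty and analytic. Then there are a continuous operator $F:\mathcal H\to\mathcal H$ and a point $x^0$ such that the problem with $C=\mathcal H$ and $f(x,y)=\langle F(x),y-x\rangle$ is admissible and, for $c_k\equiv c$,*

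$$S=D,\qquad P_S(x^0)=b,\qquad\Omega=K .$$

*Proof.* Fix $\rho>0$ with $\operatorname{diam}D\le\rho$.

*Step 1: Coding $K$.* Write $K=\psi(Y)$, where $Y$ is a complete separable metric space and $\psi$ is continuous. For finite words $s$ of positive integers, with length $|s|$, choose nonempty open sets $Y_s$ such that

$$Y_\emptyset=Y,\qquad Y_s=\bigcup_{i\ge1}Y_{si},\qquad\operatorname{diam}Y_{si}\le2^{-|s|},\qquad\operatorname{diam}\psi(Y_s)\le\rho16^{-|s|}.$$

This is possible by the Lindelöf property, repetitions being allowed. Choose $p_s\in\psi(Y_s)$. Then

$$p_s\in K,\qquad\|p_{si}-p_s\|\le\rho16^{-|s|}. \tag{11}$$

By completeness of $Y$, the points $p_s$ converge to a point of $K$ along every infinite word. Every point of $K$ arises in this way.

*Step 2: Two operations.* We shall move finitely many labelled points, called *tokens*, whose $V$-components lie in $D$. A *move* projects all tokens onto one closed half-space. Each of the following operations consists of $N\ge2$ moves.

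*Rotation from $a$ to $a'$.* Let $a,a'\in V^\perp$ be orthonormal, and suppose that all tokens satisfy $\langle x,a\rangle\ge0=\langle x,a'\rangle$. Use the half-spaces

$$Q_i:=\{x:\ \langle x,-a\sin\theta_i+a'\cos\theta_i\rangle\ge0\},\qquad\theta_i:=\frac{i\pi}{2N},\quad 1\le i\le N.$$

After $i$ moves, a component $\lambda a$ has become $\lambda\cos^i(\frac\pi{2N})(a\cos\theta_i+a'\sin\theta_i)$. It ends as $\kappa\lambda a'$, where $\kappa:=\cos^N(\frac\pi{2N})$. The other components do not change. Each $Q_i$ contains the positions after moves $i,\dots,N$, as well as every point $x$ with

$$\langle x,a\rangle=0,\qquad\langle x,a'\rangle\ge0. \tag{12}$$

*Transfer along $h$ to $v'\in D$.* Let $h\in V^\perp$ be a unit vector. Suppose that one token $y$ has $P_Vy=v$ and $\langle y,h\rangle=B>0$, that all other tokens are orthogonal to $h$, and that

$$4\rho\|v'-v\|\le B^2. \tag{13}$$

Put $\delta:=v'-v-\frac B2h$ and use the half-spaces $Q_i:=\{x:\langle\delta,x-y-\frac iN\delta\rangle\ge0\}$. They decrease with $i$, and

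$$\langle\delta,x-y-\delta\rangle=\langle v'-v,P_Vx-v'\rangle+\frac B2\Big(\frac B2-\langle x,h\rangle\Big).$$

By (13), every $Q_i$ therefore contains all points $x$ with

$$\big(P_Vx\in D,\ \langle x,h\rangle=0\big)\quad\text{or}\quad\big(P_Vx=v',\ \langle x,h\rangle\le B/2\big). \tag{14}$$

Thus $y$ moves to $y+\delta$ in $N$ equal steps, and the other tokens stay fixed.

*Step 3: The stages.* Fix an orthonormal sequence in $V^\perp$ and reserve one of its vectors, $e$, for Step 5. A *fresh* vector is another member of the sequence that has not yet been used.

List the finite words as $s_0=\emptyset,s_1,s_2,\dots$, each after its prefixes. Stage $j$ will create a token labelled $s_j$. Its operations have $N_j\ge2$ moves each, where $N_j\to\infty$ so fast that the numbers $\kappa_j:=\cos^{N_j}(\frac\pi{2N_j})$ satisfy $\prod_{j\ge0}\kappa_j^2\ge\frac12$.

After stage $j$, the following will hold. Each existing token $s$ has its own *register* $r_s$, a member of the orthonormal sequence. Its $V$-component is $p_s$, and its $V^\perp$-component is a nonnegative combination of the current registers. Its coefficient $E_s$ on $r_s$ satisfies

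$$E_s\ge8\rho\,4^{-|s|}\kappa_0^2\cdots\kappa_j^2. \tag{15}$$

In stage $0$, place token $\emptyset$ at $b+16\rho h$, with $h$ fresh. Transfer it along $h$ to $p_\emptyset$, and rotate from $h$ to a fresh vector $r_\emptyset$. Then $E_\emptyset=8\rho\kappa_0$, as required.

In stage $j\ge1$, write $s_j=si$, $r=r_s$ and $\kappa=\kappa_j$. Take fresh vectors $g,g'$ and put

$$a:=\frac{r+g}{\sqrt2},\qquad w:=\frac{r-g}{\sqrt2},\qquad h:=\frac{\kappa w-g'}{\sqrt{1+\kappa^2}},\qquad h':=\frac{w+\kappa g'}{\sqrt{1+\kappa^2}} .$$

Then $\{a,h,h'\}$ is an orthonormal basis of $W:=\operatorname{span}\{r,g,g'\}$. Each token has $W$-component $\lambda(a+w)$ for some $\lambda\ge0$. For token $s$, this number is $\lambda_s:=E_s/\sqrt2$. Proceed as follows.

(i) Rotate from $a$ to $g'$. The $W$-components become $\lambda\sqrt{1+\kappa^2}\,h'$. At the last move, create token $s_j$ by projecting the position that token $s$ had *at the beginning of the stage* directly onto the last half-space $\{\langle x,a\rangle\le0\}$. The new token has $W$-component

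$$\lambda_sw=Bh+\kappa^{-1}Bh',\qquad B:=\frac{\kappa\lambda_s}{\sqrt{1+\kappa^2}}\ge\frac{\kappa E_s}2\ge2\rho\,4^{-|s|}.$$

(ii) Transfer the new token along $h$ to $p_{s_j}$. Condition (13) holds by (11).

(iii) Rotate from $h$ to a fresh vector, which becomes $r_{s_j}$.

(iv) Rotate from $h'$ to a fresh vector, which replaces $r_s$.

The new value of $E_s$ is $\kappa\lambda_s\sqrt{1+\kappa^2}$, at least $\kappa^2$ times the old value. Also $E_{s_j}=\kappa B/2$ is at least $\kappa^2/4$ times that old value. The remaining numbers $E_{s'}$ do not change. So (15) and the other stated properties persist.

*Step 4: Each half-space contains $D$ and all positions from its own move onward.* By Step 2, it is enough to check (12) or (14) at the points of $D$ and at all positions from the end of the relevant operation onward. For $D\subset V$ this is immediate.

From the end of (i) to the end of (iv), every $W$-component has the form $\sigma h+\sigma'h'$ with $0\le\sigma\le\kappa\sigma'$. Its coefficient on $a$ is therefore zero, and its coefficients on $g'$ and $w$ are nonnegative. After (iv), all $W$-components vanish for good. This gives (12) for rotation (i).

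During (iii), the new token satisfies the second alternative in (14), and the other tokens satisfy the first. After (iii), all tokens are orthogonal to $h$ for good. This deals with transfer (ii).

For rotations (iii) and (iv), it remains to see that the coefficients on a vector used as a register never become negative. They are unchanged, or copied to new tokens, until the stage in which that vector serves as $r$. During that stage they equal $(\langle x,a\rangle+\langle x,w\rangle)/\sqrt2\ge0$, and afterwards they are zero. The same reasoning applies to stage $0$.

*Step 5: The tree.* Number all moves $t=1,2,\dots$. Take the pair $(\emptyset,0)$ and all pairs $(s,t)$ such that token $s$ exists after move $t$. Order the pairs by $t$, and for equal $t$ by the order of the words. Each pair forms a layer of its own.

The parent of $(s,t)$ is $(s,t-1)$, unless token $s$ was created at move $t$. In that case the parent is the pair whose position was projected in (i). These exceptional pairs are exactly the late children, and $(T_2)$ is immediate.

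To each pair assign the node

$$z:=(\text{position of token }s\text{ after move }t)+\tau_ze,$$

where the positive numbers $\tau_z$ decrease strictly to $0$ in the chosen order. The root $x^0$ satisfies $x^0-b\in V^\perp$, so $P_D(x^0)=b$.

We choose the $\tau_z$ successively. If $z$ is a late child, its token position differs from that of $z^-$. A given earlier node therefore lies in $(z,z^-)$ for at most one value of $\tau_z$. Avoiding these finitely many values secures $(T_3)$.

Apart from its $e$-component, $u_z$ is zero or an outer normal, at the token's position, to the half-space of the corresponding move. By Step 4, if $x\in D$ or $x$ is a later node, then

$$\langle u_z,z-x\rangle\ge(\tau_{z^-}-\tau_z)(\tau_z-\tau_{z'})>0,$$

where $z'$ is the node following $z$ in the order. This is $(T_1)$.

It remains to check boundedness and $(T_4)$. The $V$-components of the tokens stay in $D$, and their $V^\perp$-components have norm at most $16\rho$. Every word has infinitely many successors, so every register is eventually replaced. Hence each vector of the orthonormal sequence occurs in token positions for only finitely many moves. Consequently

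$$P_{V^\perp}z\rightharpoonup0\qquad\text{as }\ell(z)\to\infty, \tag{16}$$

and all weak cluster points of the nodes lie in $D$.

A move in stage $j$ displaces a token by at most $8\pi\rho/N_j$. Thus $u_z\to0$ along first children. The late child $z$ of stage $j$ satisfies

$$u_z=\lambda_sa+o(1),\qquad\lambda_s=\langle z,w\rangle .$$

The vectors $a$ of different stages are orthonormal, and so are the vectors $w$. Hence $u_z\rightharpoonup0$ along late children, and $u_z\to0$ along any strongly convergent sequence of them with $\ell(z)\to\infty$. This proves $(T_4)$.

*Step 6: The limits.* Take $F$ from Theorem 3.1. A branch begins with token $\emptyset$. While it follows token $s$, it may switch to any token $si$ at the creation of that token, and it has no other choices.

If it switches finitely often, its $V$-component is eventually some $p_s\in K$. Otherwise it follows an infinite word, and its $V$-component converges to the corresponding point of $K$ from Step 1. Every infinite word is followed by a branch. Together with (16), this gives $\Omega=K$. □

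**Corollary 5.1.** *Up to isometry, the limit sets of admissible problems in Hilbert spaces are exactly the nonempty bounded analytic subsets of $\ell^2$. In particular, a limit set need not be Borel.*

*Proof.* Necessity is Theorem 2.1, since an analytic set is separable. For sufficiency, apply Theorem 5.1 in $\ell^2\oplus\ell^2$, with $V$ the first summand and $D$ the closed convex hull of $K$. An interval contains analytic sets that are not Borel [10, Section 14]. □

**Remark 5.1.** Exact trajectories are among the inexact trajectories of [4], for every choice of tolerances. In the problems of Theorems 4.1 and 5.1, the limits of the inexact method therefore include all of $K$.

**Conclusion.** For admissible pseudomonotone problems, the limit sets of exact PPM are the nonempty compact sets on the boundary of their convex hull in $\mathbb R^n$, $n\ge2$, and, up to isometry, the nonempty bounded analytic sets in Hilbert space. They need not contain the solution of (BO). A further device, such as the cutting planes in [4], is thus needed to select that solution even in the plane, where convergence is already strong. Our constructions choose the starting point and give continuous operators. They do not determine which sets are possible for a prescribed starting point or for Lipschitz operators.

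# References

[1] S.N. Afriat (1967). The construction of utility functions from expenditure data. *Internat. Econom. Rev.* 8:67-77.

[2] J. Bolte, E. Pauwels (2022). Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195:553-603.

[3] P.-A. Chiappori, J.-C. Rochet (1987). Revealed preferences and differentiable demand. *Econometrica* 55:687-691.

[4] B.V. Dinh, P.G. Hung, L.D. Muu (2014). Bilevel optimization as a regularization approach to pseudomonotone equilibrium problems. *Numer. Funct. Anal. Optim.* 35:539-563.

[5] O. Güler (1991). On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* 29:403-419.

[6] P. Hájek, M. Johanis (2014). *Smooth Analysis in Banach Spaces*. De Gruyter, Berlin.

[7] H.S. Hundal (2004). An alternating projection that does not converge in norm. *Nonlinear Anal.* 57:35-61.

[8] P.G. Hung, L.D. Muu (2011). The Tikhonov regularization extended to equilibrium problems involving pseudomonotone bifunctions. *Nonlinear Anal.* 74:6121-6129.

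[9] A.N. Iusem, W. Sosa (2010). On the proximal point method for equilibrium problems in Hilbert spaces. *Optimization* 59:1259-1274.

[10] A.S. Kechris (1995). *Classical Descriptive Set Theory*. Springer, New York.

[11] H. Khatibzadeh, V. Mohebbi (2016). Monotone and pseudo-monotone equilibrium problems in Hadamard spaces. arXiv:1611.01829.

[12] E. Michael (1956). Continuous selections I. *Ann. of Math.* 63:361-382.

[13] A. Moudafi (1999). Proximal point algorithm extended to equilibrium problems. *J. Nat. Geom.* 15:91-100.

[14] R.T. Rockafellar (1976). Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14:877-898.

[15] N.N. Tam, J.C. Yao, N.D. Yen (2008). Solution methods for pseudomonotone variational inequalities. *J. Optim. Theory Appl.* 138:253-273.
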